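\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\newcommand{\M}{\mathcal M}
\newcommand{\A}{\mathcal A}
\newcommand{\D}{\mathcal D}

\title{\textbf{Relative Entropies as Potential Functions at Arbitrary Normal States: the $q$-$z$ Family beyond Invertible Matrices}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The metric generated by the $q$-$z$-relative entropies is known on invertible density matrices. We study the second-order behaviour of these entropies at any normal state, faithful or not, of any von Neumann algebra, along pairs of curves whose square roots have one derivative at the base point. For $0<q<1$ and every $z>0$ we find the second-order term with no further assumption. It is the sum of a quadratic form, written in terms of the modular operator, and of a contribution from the change of support, which is again a $q$-$z$-relative entropy. For $q>1$ and every $z>0$ the same expression is the optimal asymptotic lower bound. It is the exact second-order term if the entropy with parameters $(\theta q,\theta z)$ is at most of second order for some $\theta>1$, and $\theta=1$ is not enough. Negative $q$ follow by symmetry. The $n$-level formula, its radial limits and the discontinuity term of the Bures metric are special cases.
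\end{abstract}

\tableofcontents

\section{Introduction}

In information geometry a metric is obtained by expanding a divergence to second order near the diagonal. In the classical theory this requires neither a finite sample space nor strictly positive probabilities. Following Le Cam \cite{LeCam}, the natural hypothesis is differentiability in quadratic mean, that is, the existence of one derivative of the square root of the density.

In the quantum setting, most of the divergences in use belong to the $q$-$z$ family $S_{q,z}$ of \cite{JOPP,AD}. Ciaglia, Di Cosmo, Laudato, Marmo, Mele, Ventriglia and Vitale \cite{CDL} computed the associated metric at an invertible matrix $\rho=U\,\mathrm{diag}(p_1,\dots,p_n)U^{-1}$. Their main result reads
\begin{equation}\label{old}
g_{q,z}=\sum_j\frac{dp_j^2}{p_j}+\frac{z}{q(1-q)}\sum_{j,k}\mathcal E(p_j,p_k)\,\bigl|(U^{-1}dU)_{jk}\bigr|^2,
\end{equation}
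where
\[
\mathcal E(x,y)=\frac{(x-y)(x^{q/z}-y^{q/z})(x^{(1-q)/z}-y^{(1-q)/z})}{x^{1/z}-y^{1/z}},\qquad \mathcal E(x,x)=0 .
\]
States of lower rank are reached there by a radial limit of the tensor, and not from the potential function.

The case $z=q$ of \eqref{old} had been treated in \cite{TF}. Other derivations for invertible matrices are due to May and Hijano \cite{MH} and to Wilde \cite{Wilde}, and the same kernel appears in recent work on the R\'enyi null energy condition \cite{KR}. At singular matrices, \v Safr\'anek \cite{Saf} found an additional term in the Bures distance, and Grace and Guha \cite{GG} studied support-extending perturbations of several particular quantities. On von Neumann algebras the family was defined by Kato and Ueda \cite{KU}, and its global properties were established by Kato \cite{Kato} and by Hiai and Jen\v cov\'a \cite{HJ}. To our knowledge, the second-order term of the two-parameter family has not been determined on such algebras, nor along curves of matrices whose rank changes.

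Here we remove the three assumptions behind \eqref{old}: finite dimension, invertibility and smoothness. Let $\omega$ be a normal state, and let $\rho_t,\sigma_t$ be normal states with
\[
\rho_t^{1/2}=\omega^{1/2}+t\eta+o(t),\qquad \sigma_t^{1/2}=\omega^{1/2}+t\zeta+o(t)\qquad(t\downarrow0)
\]
in $L^2$. For $0<q<1$ and $z>0$ we prove that
\[
\lim_{t\downarrow0}t^{-2}S_{q,z}(\rho_t|\sigma_t)=\tfrac12\,g_{q,z}(\eta-\zeta)+S_{q,z}(\eta_{22}^2|\zeta_{22}^2).
\]
The form $g_{q,z}$ is explicit, and the index $22$ denotes compression to the kernel of $\omega$. For $q>1$ the right-hand side is the optimal bound on the lower limit, and it is the limit under a moment condition that cannot be dropped. These statements form Theorem \ref{main}. They do not require $(q,z)$ to lie in the data processing range.

The Taylor expansion used in \cite{CDL} is not available in this generality, since $S_{q,z}$ is not smooth. We pass instead to $N\approx t^{-2}$ copies of the system, which is the scaling of Le Cam's local asymptotic theory. On $N$ copies the second-order term becomes a quantity of order one, and uniform continuity is enough to control it. It then suffices to compute along a dense family of well-behaved curves.

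The first part of the paper sets up the formalism. Section \ref{entropies} reviews the entropies and gives the argument with tensor powers, and Section \ref{unfold} introduces tangent vectors, the metric and the model curves. The second part applies it. Section \ref{model} treats the model curves, with the calculations deferred to Appendix \ref{app}. Section \ref{general} contains the main theorem, and Section \ref{examples} discusses special cases.

\section{$q$-$z$-Relative entropies}\label{entropies}

Let $\M$ be a von Neumann algebra and let $L^p$, $0<p\le\infty$, be its Haagerup spaces, with $L^\infty=\M$. We identify normal positive functionals with elements of $L^1_+$, so that $\rho(X)=\Tr\rho X$. All states are normal. For a type I factor the reader may think of the Schatten classes. We omit the index of a norm when the exponents determine it. For instance, $\rho^a\sigma^b$ is measured in $L^{1/(a+b)}$.

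We use the following known facts. For the first three see \cite{HiaiL,HiaiF} and \cite[Section 2.2]{Kato}, and for the last one see \cite{JS,Pav}.
\begin{itemize}
\item[(L1)] We have $\|xy\|\le\|x\|\|y\|$ and $\|x\|^2=\|x^*x\|=\|xx^*\|$, and $\|\cdot\|_p^{\min(p,1)}$ is subadditive.
\item[(L2)] If $0\le x\le y$ in $L^p$, then $\|x\|\le\|y\|$, $x^s\le y^s$ for $0<s\le1$, and $x^{1/2}=Gy^{1/2}$ for a contraction $G\in\M$.
\item[(L3)] For $\rho,\sigma\in L^1_+$ and $0<s\le1$ we have $\|\rho^s-\sigma^s\|\le\|\rho-\sigma\|_1^s$. By telescoping, for every $s>0$ the map $\rho\mapsto\rho^s$ is uniformly continuous on states, with a modulus independent of $\M$.
\item[(L4)] Let $a,b>0$. For $\sigma\in L^1_+$, the space $\sigma^b\M$ is dense in $(\supp\sigma)L^{1/b}$. Every bounded right $\M$-module map $L^{1/b}\to L^{1/(a+b)}$ is left multiplication by an element of $L^{1/a}$ of the same norm.
\end{itemize}

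\begin{definition}[\cite{CDL,KU,Kato}]
Let $q,z>0$ with $q\ne1$, and put
\[
\alpha=\frac q{2z},\qquad \beta=\frac{1-q}{2z},\qquad\gamma=-\beta .
\]
For $\rho,\sigma\in L^1_+$ define
\[
Q_{q,z}(\rho|\sigma)=\|\rho^\alpha\sigma^\beta\|_{2z}^{2z},\qquad
S_{q,z}(\rho|\sigma)=\frac{q\Tr\rho+(1-q)\Tr\sigma-Q_{q,z}(\rho|\sigma)}{q(1-q)} .
\]
When $q>1$, the symbol $\rho^\alpha\sigma^\beta$ denotes the unique $y\in L^{2z}\supp\sigma$ with $\rho^\alpha=y\sigma^\gamma$, and $Q_{q,z}=\infty$ if there is no such $y$.
\end{definition}

On density matrices this is the potential function of \cite{CDL}. The trace terms make it homogeneous of degree one. It is unitarily invariant and additive on direct sums, it vanishes on the diagonal, and it is non-negative by the inequalities of H\"older and Young. For $q<0$ we put $S_{q,z}(\rho|\sigma)=S_{1-q,z}(\sigma|\rho)$, as for matrices. Statements for $q<0$ are therefore obtained by exchanging the arguments, and we assume $q>0$ from now on.

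\subsection{Stability of the second-order term}

\begin{proposition}\label{unif}
Let $\rho_n,\sigma_n,\tilde\rho_n,\tilde\sigma_n$ be states on algebras $\M_n$, with $\|\rho_n-\tilde\rho_n\|_1+\|\sigma_n-\tilde\sigma_n\|_1\to0$. If $q>1$, assume that $Q_{\theta q,\theta z}(\rho_n|\sigma_n)$ and $Q_{\theta q,\theta z}(\tilde\rho_n|\tilde\sigma_n)$ are bounded for some $\theta>1$. Then
\[
Q_{q,z}(\rho_n|\sigma_n)-Q_{q,z}(\tilde\rho_n|\tilde\sigma_n)\to0 .
\]
\end{proposition}

\begin{proof}
For $q<1$ this follows from (L1) and (L3).

Let $q>1$ and drop the index $n$. Passing to $(\theta q,\theta z)$ leaves $\alpha$ unchanged and replaces $\gamma$ by $\gamma'=\gamma+s$, where $s=(1-\theta^{-1})/2z>0$. Thus $\rho^\alpha=y\sigma^{\gamma'}$ and $\tilde\rho^\alpha=\tilde y\tilde\sigma^{\gamma'}$ with $y,\tilde y$ bounded in $L^{2\theta z}$. In particular
\begin{equation}\label{ray}
Q_{q,z}(\rho|\sigma)=\|y\sigma^s\|^{2z}<\infty,
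\end{equation}
and likewise for the second pair. Put $u=y-\tilde y$. By (L3),
\[
u\sigma^{\gamma'}=\rho^\alpha-\tilde\rho^\alpha+\tilde y(\tilde\sigma^{\gamma'}-\sigma^{\gamma'})
\]
tends to zero in norm. Hence $\|u\sigma^v\|\to0$ for all $v\ge\gamma'$. Since
\[
\|u\sigma^v\|^2=\|u\sigma^{2v}u^*\|\le\|u\sigma^{2v}\|\,\|u\|,
\]
the same holds for all $v>0$. Therefore $y\sigma^s-\tilde y\tilde\sigma^s=u\sigma^s+\tilde y(\sigma^s-\tilde\sigma^s)$ tends to zero in norm.
\end{proof}

Because the algebras may vary, we can apply this to tensor powers. We recall that $Q_{q,z}$ is multiplicative under tensor products when the factors are finite \cite[Proposition 10]{KU}.

\begin{proposition}\label{transfer}
Let $(\rho_t,\sigma_t)$ and $(\rho_{j,t},\sigma_{j,t})$, $j\in\mathbb N$, be pairs of states on $\M$, each defined for small $t>0$. Suppose that, as $j\to\infty$,
\begin{gather*}
\varepsilon_j:=\limsup_{t\downarrow0}\,t^{-1}\bigl(\|\rho_t^{1/2}-\rho_{j,t}^{1/2}\|_2+\|\sigma_t^{1/2}-\sigma_{j,t}^{1/2}\|_2\bigr)\to0,\\
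\ell_j:=\lim_{t\downarrow0}t^{-2}S_{q,z}(\rho_{j,t}|\sigma_{j,t})\to\ell<\infty .
\end{gather*}
If $q>1$, suppose also that there are $\theta>1$ and $C<\infty$ such that $\limsup_{t\downarrow0}t^{-2}S_{\theta q,\theta z}\le C$ along $(\rho_t,\sigma_t)$ and along each $(\rho_{j,t},\sigma_{j,t})$. Then $t^{-2}S_{q,z}(\rho_t|\sigma_t)\to\ell$.
\end{proposition}

\begin{proof}
For states $\rho,\tilde\rho$ put $x=\Tr\rho^{1/2}\tilde\rho^{1/2}\in[0,1]$. From $1-x^N\le N(1-x)$ we get
\[
\|\rho^{\otimes N}-\tilde\rho^{\otimes N}\|_1\le2\sqrt{2-2x^N}\le2\sqrt N\,\|\rho^{1/2}-\tilde\rho^{1/2}\|_2 .
\]
Take $N=\lfloor t^{-2}\rfloor$. As $t\downarrow0$, the distance between the $N$-th tensor powers of $(\rho_t,\sigma_t)$ and $(\rho_{j,t},\sigma_{j,t})$ has upper limit at most $2\varepsilon_j$. If $q>1$, then for small $t$ the value of $Q_{\theta q,\theta z}$ on these tensor powers is at most $\exp(\theta q(\theta q-1)(C+1))$. Proposition \ref{unif} gives
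\[
\lim_{j\to\infty}\limsup_{t\downarrow0}\bigl|Q_{q,z}(\rho_t|\sigma_t)^N-Q_{q,z}(\rho_{j,t}|\sigma_{j,t})^N\bigr|=0 .
\]
On states $Q_{q,z}=1-q(1-q)S_{q,z}$, so the second term tends to $\exp(-q(1-q)\ell_j)$. Hence the first one tends to $\exp(-q(1-q)\ell)$. Taking logarithms proves the claim.
\end{proof}

\subsection{A variational formula}

Orders above one can be expressed through orders below one. Write
\[
\D_{\alpha,\beta}=\frac{q(1-q)}{2z}S_{q,z}=\alpha\Tr\rho+\beta\Tr\sigma-(\alpha+\beta)Q_{q,z},
\]
and note that every pair $\alpha,\beta>0$ corresponds to some $0<q<1$ and $z>0$. The next formula is a variant, with test functionals in place of test operators, of those of Zhang \cite{Zhang} and of Hiai and Jen\v cov\'a \cite[Theorem 2.4]{HJ}.

\begin{proposition}\label{var}
For $q>1$, $z>0$ and $\rho,\sigma\in L^1_+$,
\[
\frac{q(q-1)}{2z}S_{q,z}(\rho|\sigma)=\sup_{\chi\in L^1_+}\bigl[\D_{\gamma,1}(\sigma|\chi)-\D_{\alpha,1}(\rho|\chi)\bigr].
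\]
\end{proposition}

\begin{proof}
Let $C\in[0,\infty]$ be the least constant such that $\|\rho^\alpha w\|\le C\|\sigma^\gamma w\|$ for all $w\in L^1$. By (L1), $C^{2z}\le Q_{q,z}(\rho|\sigma)$. If $C<\infty$, then $\sigma^\gamma w\mapsto\rho^\alpha w$ extends to a bounded right module map on $(\supp\sigma)L^{1/(\gamma+1)}$. Compose it with left multiplication by $\supp\sigma$ and apply (L4). This gives $y\in L^{2z}$ with $\rho^\alpha=y\sigma^\gamma$ and $\|y\|\le C$. Hence $C^{2z}=Q_{q,z}(\rho|\sigma)$ in all cases.

Replacing $w$ by $|w^*|$ changes neither norm, so it suffices to test $w=\chi\ge0$. For $X=\|\rho^\alpha\chi\|>0$ and $Y=\|\sigma^\gamma\chi\|$, elementary calculus gives
\[
\sup_{s\ge0}\Bigl[(\alpha+1)(sX)^{\frac1{\alpha+1}}-(\gamma+1)(sY)^{\frac1{\gamma+1}}\Bigr]=(\alpha-\gamma)(X/Y)^{2z},
\]
because $\alpha-\gamma=1/2z$. If $X=0$ this supremum is zero. Thus the supremum in the statement equals $\gamma\Tr\sigma-\alpha\Tr\rho+(\alpha-\gamma)C^{2z}$, as required.
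\end{proof}

\section{Unfolding of the space of normal states}\label{unfold}

Fix a state $\omega$. Put $e=\supp\omega$ and $e^\perp=1-e$, and write $x_{11}=exe$, $x_{21}=e^\perp xe$, and so on. Let $\Delta$ be the modular operator of $\omega$ on $eL^2e$. For matrices, $\Delta x=\omega x\omega^{-1}$. For $\delta\in L^2$, let $\mu_\delta$ be the spectral measure of $\log\Delta$ in the vector $\delta_{11}$. It is symmetric if $\delta=\delta^*$.

\begin{definition}\label{curve}
A \emph{curve at $\omega$ with tangent $\eta$} is a family of states $\rho_t$, defined for small $t>0$, such that $\|\rho_t^{1/2}-\omega^{1/2}-t\eta\|_2=o(t)$. No regularity is required at $t>0$.
\end{definition}

Every tangent lies in the cone
\[
T_\omega=\{\eta\in L^2:\ \eta=\eta^*,\ \Tr\omega^{1/2}\eta=0,\ \eta_{22}\ge0\}.
\]
Consider the positive, even, continuous function
\begin{equation}\label{kernel}
k_{q,z}(x)=\frac{2z}{q(1-q)}\,\frac{\coth(x/4)}{\coth\alpha x+\coth\beta x},\qquad k_{q,z}(0)=4 .
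\end{equation}
Its limit $k_{q,z}(\infty)$ is $z/(q(1-q))$ if $q<1$, and $+\infty$ if $q>1$. With the convention $\infty\cdot0=0$, for $\eta,\zeta\in T_\omega$ we define
\begin{align}
g_{q,z}(\delta)&=\int k_{q,z}\,d\mu_\delta+2k_{q,z}(\infty)\|\delta_{21}\|_2^2,\label{metric}\\
\Lambda_{q,z}(\eta,\zeta)&=\tfrac12\,g_{q,z}(\eta-\zeta)+S_{q,z}(\kappa|\lambda),\qquad \kappa=\eta_{22}^2,\quad\lambda=\zeta_{22}^2.\label{Lambda}
\end{align}

In \cite{CDL} a state is unfolded into a unitary matrix and a diagonal one. We shall use a unitary and a block-diagonal functional. This requires some standard modular theory \cite{Tak,Araki}.

Let $\Omega\in L^1_+$, and consider the algebra reduced by $\supp\Omega$. Write $X^{[w]}=\Omega^wX\Omega^{-w}$ for imaginary $w$, and use the same symbol for the analytic continuation when it exists. Then $\Omega^sX=X^{[s]}\Omega^s$ for $s\ge0$, and $\Omega(X^{[w]})=\Omega(X)$. The elements with compact spectrum for the modular group form a $\sigma$-weakly dense $*$-algebra $\A(\Omega)$ of entire elements. On this algebra the generator $\partial$, defined by $X^{[w]}=\exp(w\partial)X$, has a functional calculus for smooth functions on $\mathbb R$. Real even functions preserve self-adjointness.

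For $\Omega=\omega$, the map $\iota(A)=\omega^{1/4}A\omega^{1/4}$ sends $\A(\omega)$ onto a dense subspace of $eL^2e$, and $\iota(F(\partial)A)=F(\log\Delta)\iota(A)$. For $A=A^*\in\A(\omega)$, Araki's perturbed functional $\omega_A$, formally $\exp(\log\omega+A)$, satisfies
\begin{equation}\label{dyson}
\omega_A^s=E_A(s)\,\omega^s,\qquad E_A(s)=\sum_{n\ge0}\int_{0\le u_1\le\dots\le u_n\le s}A^{[u_1]}\cdots A^{[u_n]}\,du
\end{equation}
for $s>0$. The element $E_A(s)$ is invertible in $e\M e$, and both it and its inverse are entire. Put
\[
\phi_s(x)=\frac{2\sinh(sx/2)}x,\qquad\phi_s(0)=s .
\]
By \eqref{dyson}, the derivative of $\omega_{tA}^{1/2}$ at $t=0$ is $\eta_A:=\phi_{1/2}(\log\Delta)\iota(A)$.

Now fix $\eta,\zeta\in T_\omega$, with $\kappa,\lambda$ as in \eqref{Lambda}. Define
\[
\nu=\bigl(\kappa^{1/z}+\lambda^{1/z}+(\eta_{21}\eta_{12}+\zeta_{21}\zeta_{12})^{1/z}\bigr)^z,\qquad\Omega=\omega+\nu .
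\]
The projection $e$ is fixed by the modular group of $\Omega$.

\begin{definition}
Let $A,B\in\A(\omega)$ be self-adjoint with $\omega(A)=\omega(B)=0$, and let $K,K'\in e^\perp\A(\Omega)e$. The associated \emph{model curves} are the normalizations of
\begin{equation}\label{models}
\begin{aligned}
&U_t(\omega_{tA}+t^2\kappa)U_t^*,&&U_t=\exp\bigl(t(K-K^*)\bigr),\\
&V_t(\omega_{tB}+t^2\lambda)V_t^*,&&V_t=\exp\bigl(t(K'-K'^*)\bigr).
\end{aligned}
\end{equation}
\end{definition}

The traces in \eqref{models} are $1+O(t^2)$. Hence the tangents of the model curves are
\[
\tilde\eta=\eta_A+K\omega^{1/2}+\omega^{1/2}K^*+\eta_{22},\qquad
\tilde\zeta=\eta_B+K'\omega^{1/2}+\omega^{1/2}K'^*+\zeta_{22}.
\]

\begin{proposition}\label{dense}
There is a sequence of pairs of model curves whose tangents $(\eta_j,\zeta_j)$ converge to $(\eta,\zeta)$ in $L^2$. If $\eta_{21}=\zeta_{21}$, we may take $K=K'$ in each pair. If $k\ge0$ is continuous and $\int k\,d\mu_{\eta-\zeta}<\infty$, we may also require
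\[
\int k\,d\mu_{(\eta_j-\zeta_j)-(\eta-\zeta)}\to0 .
\]
\end{proposition}

\begin{proof}
The vectors $K\omega^{1/2}$ are dense in $(\supp\nu)L^2e$, which contains $\eta_{21}$ and $\zeta_{21}$. This takes care of the off-diagonal blocks.

Let $\delta=(\eta-\zeta)_{11}$, and consider the norm $(\int(1+k)\,d\mu_\delta)^{1/2}$, with $k=0$ if no $k$ is prescribed. Choose a smooth, even, compactly supported cutoff $F$ such that $F(\log\Delta)\delta$ is close to $\delta$ in this norm. Then choose a self-adjoint $A'\in\A(\omega)$ with $\iota(A')$ close to $\delta$ in $L^2$. Since $(1+k)F^2$ is bounded, $F(\log\Delta)\iota(A')$ is close to $\delta$ in the stronger norm. It equals $\eta_C$ for $C=(F/\phi_{1/2})(\partial)A'$. The number $\omega(C)=2\Tr\omega^{1/2}\eta_C$ is small, so we may subtract $\omega(C)e$ from $C$. In the same way we approximate $\zeta_{11}$ in $L^2$ by some $\eta_B$, and we put $A=B+C$.
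\end{proof}

If $\rho_{j,t}$ has tangent $\eta_j\to\eta$, and $j(t)\to\infty$ slowly enough as $t\downarrow0$, then $\rho_{j(t),t}$ has tangent $\eta$. Thus every element of $T_\omega$ is the tangent of a curve.

\section{The case of model curves}\label{model}

We state here the outcome of two direct calculations, which are carried out in Appendix \ref{app}. The first takes place inside the support of $\omega$.

\begin{proposition}\label{inner}
For $q,z>0$ with $q\ne1$, and self-adjoint $A,B\in\A(\omega)$,
\[
S_{q,z}(\omega_{tA}|\omega_{tB})=\frac{t^2}2\int k_{q,z}\,d\mu_{\eta_A-\eta_B}+O(t^3).
\]
\end{proposition}

The second shows that the rotation of the support and the mass created in the kernel contribute separately.

\begin{proposition}\label{outer}
Suppose that $0<q<1$, or that $q>1$, $K=K'$ and $S_{q,z}(\kappa|\lambda)<\infty$. Then the value of $S_{q,z}$ on the pair \eqref{models} is
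\[
S_{q,z}(\omega_{tA}|\omega_{tB})+\frac{z\,t^2}{q(1-q)}\|(K-K')\omega^{1/2}\|_2^2+t^2S_{q,z}(\kappa|\lambda)+o(t^2).
\]
\end{proposition}

Normalization does not affect this expansion. Indeed, if the traces are $m,m'=1+O(t^2)$, it divides $Q_{q,z}$ by $m^qm'^{\,1-q}=qm+(1-q)m'+O(t^4)$. Under the hypotheses of Proposition \ref{outer}, the model curves $\tilde\rho_t,\tilde\sigma_t$ therefore satisfy
\begin{equation}\label{modellimit}
\lim_{t\downarrow0}t^{-2}S_{q,z}(\tilde\rho_t|\tilde\sigma_t)=\Lambda_{q,z}(\tilde\eta,\tilde\zeta).
\end{equation}

\section{The general case}\label{general}

\begin{theorem}\label{main}
Let $\omega$ be a normal state on a von Neumann algebra, and let $z>0$. Let $\rho_t,\sigma_t$ be curves at $\omega$ with tangents $\eta,\zeta$, in the sense of Definition \ref{curve}, and let $\Lambda_{q,z}$ be given by \eqref{kernel}--\eqref{Lambda}.
\begin{enumerate}
\item[(a)] If $0<q<1$, then
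\begin{equation}\label{expansion}
\lim_{t\downarrow0}t^{-2}S_{q,z}(\rho_t|\sigma_t)=\Lambda_{q,z}(\eta,\zeta)<\infty .
\end{equation}
\item[(b)] If $q>1$, then $\liminf_{t\downarrow0}t^{-2}S_{q,z}(\rho_t|\sigma_t)\ge\Lambda_{q,z}(\eta,\zeta)$. Moreover, any $\eta,\zeta\in T_\omega$ are the tangents of two curves along which the limit exists in $[0,\infty]$ and equals $\Lambda_{q,z}(\eta,\zeta)$.
\item[(c)] If $q>1$ and $S_{\theta q,\theta z}(\rho_t|\sigma_t)=O(t^2)$ for some $\theta>1$, then \eqref{expansion} holds.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take model curves with tangents $(\eta_j,\zeta_j)\to(\eta,\zeta)$, as in Proposition \ref{dense}. In the notation of Proposition \ref{transfer} we have $\varepsilon_j=\|\eta_j-\eta\|_2+\|\zeta_j-\zeta\|_2\to0$, and $\ell_j=\Lambda_{q,z}(\eta_j,\zeta_j)$ by \eqref{modellimit}. The function $k_{q,z}$ is bounded, and the $22$ blocks do not depend on $j$. Hence $\ell_j\to\Lambda_{q,z}(\eta,\zeta)<\infty$, and Proposition \ref{transfer} applies.

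(b) Put $\delta=\eta-\zeta$ and
\[
m_s(x)=\frac{\coth(x/4)}{\coth sx+\coth x}.
\]
These functions extend continuously to $x=0$, and $0<m_\gamma<m_\alpha$. Let $\chi_t$ be a curve with an arbitrary tangent $\xi\in T_\omega$. Use $\chi_t$ as test functional in Proposition \ref{var}, and apply (a) to $\D_{\gamma,1}$ and $\D_{\alpha,1}$. We obtain
\begin{align*}
\frac{q(q-1)}{2z}\liminf_{t\downarrow0}\frac{S_{q,z}(\rho_t|\sigma_t)}{t^2}\ \ge\
&\frac12\Bigl[\int m_\gamma\,d\mu_{\zeta-\xi}-\int m_\alpha\,d\mu_{\eta-\xi}\Bigr]\\
+\,&\frac12\Bigl[\|(\zeta-\xi)_{21}\|_2^2-\|(\eta-\xi)_{21}\|_2^2\Bigr]\\
+\,&\Bigl[\D_{\gamma,1}(\lambda|\xi_{22}^2)-\D_{\alpha,1}(\kappa|\xi_{22}^2)\Bigr].
\end{align*}
The three blocks $\xi_{11},\xi_{21},\xi_{22}$ can be chosen independently.

For the first one, take
\[
\xi_{11}=\zeta_{11}+F_R(\log\Delta)\delta_{11},\qquad F_R=\frac{m_\alpha}{m_\alpha-m_\gamma}\,1_{[-R,R]} .
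\]
This vector is self-adjoint because $F_R$ is real and even. It is orthogonal to $\omega^{1/2}$ because $\Delta\omega^{1/2}=\omega^{1/2}$. The first bracket becomes
\[
\int_{[-R,R]}\frac{d\mu_\delta}{m_\gamma^{-1}-m_\alpha^{-1}}=\frac{q(q-1)}{2z}\int_{[-R,R]}k_{q,z}\,d\mu_\delta,
\]
and we let $R\to\infty$. The second bracket vanishes if $\delta_{21}=0$. Otherwise it is a non-constant affine function of $\xi_{21}$, with supremum $+\infty$. The supremum of the third bracket is $\frac{q(q-1)}{2z}S_{q,z}(\kappa|\lambda)$, again by Proposition \ref{var}. This proves the inequality.

If $\Lambda_{q,z}(\eta,\zeta)=\infty$, all curves with these tangents attain the bound. Otherwise $\eta_{21}=\zeta_{21}$ and $S_{q,z}(\kappa|\lambda)<\infty$. Proposition \ref{dense}, with $k=k_{q,z}$ and $K=K'$, then gives model curves whose limits \eqref{modellimit} converge to $\Lambda_{q,z}(\eta,\zeta)$. Taking $j=j(t)\to\infty$ slowly enough yields the required curves.

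(c) By (b), $\Lambda_{\theta q,\theta z}(\eta,\zeta)<\infty$. Hence $\eta_{21}=\zeta_{21}$, the function $k_{\theta q,\theta z}$ is $\mu_\delta$-integrable, and $S_{\theta q,\theta z}(\kappa|\lambda)<\infty$. As in \eqref{ray}, also $S_{q,z}(\kappa|\lambda)<\infty$. Passing to $(\theta q,\theta z)$ fixes $\alpha$ and increases $\gamma$, so \eqref{kernel} shows that $k_{q,z}$ is at most a constant times $k_{\theta q,\theta z}$.

Apply Proposition \ref{dense} with $k=k_{\theta q,\theta z}$ and $K=K'$. For both pairs of parameters, \eqref{modellimit} holds and $\Lambda(\eta_j,\zeta_j)\to\Lambda(\eta,\zeta)<\infty$. All the hypotheses of Proposition \ref{transfer} are satisfied, and \eqref{expansion} follows.
\end{proof}

\begin{remark}\label{critical}
Fix the two curves and the ratio $z/q$. Let $q_*$ be the supremum of those $q>1$ for which $S_{q,z}(\rho_t|\sigma_t)=O(t^2)$, with $q_*=1$ if there are none. By the theorem, \eqref{expansion} holds for all $q\in(0,q_*)\setminus\{1\}$. For $q>q_*$ the quotient $t^{-2}S_{q,z}$ is unbounded. Thus on each ray there is at most one order at which $S_{q,z}=O(t^2)$ and \eqref{expansion} fails.

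This exception does occur. Given $q>1$, take on $\mathbb C^2$
\[
\rho_t=(1-t^{q+1},\,t^{q+1}),\qquad\sigma_t=(1-t^{q+2},\,t^{q+2}).
\]
Both tangents vanish, but $t^{-2}S_{q,z}(\rho_t|\sigma_t)\to1/(q(q-1))$. So (c) is false for $\theta=1$, and (a) does not extend to any $q>1$.
\end{remark}

\section{Special limits and explicit examples}\label{examples}

\subsection{The $n$-level case at arbitrary rank}

Let $\omega=\mathrm{diag}(p_1,\dots,p_n)$, where some $p_j$ may vanish. Consider density matrices
\[
\rho_t=\omega+tX+t^2Y+o(t^2),\qquad\sigma_t=\omega+tX'+t^2Y'+o(t^2),
\]
defined for $t$ of both signs. Positivity forces $X_{22}=X'_{22}=0$.

These are curves in the sense of Definition \ref{curve}. Indeed, the spectral projection of $\rho_t$ for the eigenvalues near the non-zero $p_j$ is a smooth function of $\rho_t$. It can be written as $U_teU_t^*$, with $U_t$ a unitary depending smoothly on $\rho_t$ and $U_0=1$. Then $U_t^*\rho_tU_t$ is block diagonal, with an invertible first block and a second block of the form $t^2\kappa+o(t^2)$, and we can take square roots blockwise.

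Squaring the expansion of $\rho_t^{1/2}$ gives $X=\omega^{1/2}\eta+\eta\omega^{1/2}$ and $Y_{22}=\eta_{21}\eta_{12}+\eta_{22}^2$. Hence, with the inverse taken on the support,
\[
\kappa=Y_{22}-X_{21}\omega^{-1}X_{12},\qquad\lambda=Y'_{22}-X'_{21}\omega^{-1}X'_{12}.
\]
For $0<q<1$ and $z>0$, Theorem \ref{main} becomes
\begin{equation}\label{nlevel}
\lim_{t\downarrow0}\frac{S_{q,z}(\rho_t|\sigma_t)}{t^2}=\frac12\sum_{p_j+p_k>0}\Gamma(p_j,p_k)\,|X_{jk}-X'_{jk}|^2+S_{q,z}(\kappa|\lambda),
\end{equation}
where
\[
\Gamma(x,y)=\frac z{q(1-q)}\frac{\mathcal E(x,y)}{(x-y)^2},\qquad \Gamma(x,x)=\frac1x .
\]

If $\omega$ is invertible, then $S_{\theta q,\theta z}$ is smooth near $(\omega,\omega)$ and attains its minimum $0$ there. The hypothesis of (c) is then automatic, and \eqref{nlevel} holds for $q>1$ as well. Substituting $X'=0$, $X_{jj}=dp_j$ and $X_{jk}=(p_k-p_j)(U^{-1}dU)_{jk}$ for $j\ne k$, we recover \eqref{old}.

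If both curves have constant rank, then $\kappa=\lambda=0$. For $0<q<1$, the radial limits of \cite{CDL} are therefore the tensors generated by the potential function itself on the strata of lower rank. If the rank changes, the radial limit misses the last term of \eqref{nlevel}. For $q=z=\frac12$ and $\sigma_t=\omega$ this term is $2\Tr\kappa$, which is the correction found in \cite{Saf}.

\subsection{Unitary orbits in any von Neumann algebra}

Let $\omega$ be faithful. Let $H$ be a self-adjoint operator affiliated with $\M$ and of finite variance, so that $\omega^{1/2}$ lies in its domain. Put $U_t=\exp(itH)$. Then $\rho_t=U_t\omega U_t^*$ is a curve with tangent $i(1-\Delta^{1/2})H\omega^{1/2}$. For $0<q<1$ we obtain
\[
\lim_{t\downarrow0}\frac{S_{q,z}(\rho_t|\omega)}{t^2}=\frac z{2q(1-q)}\int\mathcal E(\exp x,1)\,d\mu_{H\omega^{1/2}}(x).
\]
This applies in particular to the type III algebras of quantum field theory.

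If $H\in\M$ is entire for the modular group, the formula also holds for $q>1$. Indeed, for every $q>1$ and $z>0$, Proposition \ref{norm}(iii) gives
\[
Q_{q,z}(\rho_t|\omega)=\|\omega^{1/2z}(U_t^*)^{[\gamma]}\|^{2z}=1+2z\re\omega(U_t^*-1)+O(t^2)=1+O(t^2),
\]
so that (c) applies.

\subsection{The limit $q\to1$}

Let $D$ be the Umegaki--Araki relative entropy. Put
\[
S_1(\kappa|\lambda)=D(\kappa|\lambda)-\Tr\kappa+\Tr\lambda,\qquad k_1(x)=x\coth(x/4),
\]
and define $\Lambda_1$ by \eqref{metric} and \eqref{Lambda}. For curves as in Theorem \ref{main} we have $\liminf t^{-2}D(\rho_t|\sigma_t)\ge\Lambda_1(\eta,\zeta)$. If $S_{q_0,q_0}(\rho_t|\sigma_t)=O(t^2)$ for some $q_0>1$, the limit exists and equals $\Lambda_1(\eta,\zeta)$.

To see this, put $D_{q,z}=(q-1)^{-1}\log Q_{q,z}$ on states, so that $D_{q,z}\sim qS_{q,z}$ as $S_{q,z}\to0$. It is known \cite{HiaiF} that $D_{q,1}\le D\le D_{q',q'}$ for $q<1<q'$. It is also known that $S_{q,1}\to S_1$ as $q\uparrow1$, and that $S_{q',q'}\to S_1$ as $q'\downarrow1$ provided it is finite for some $q'>1$. The lower bound now follows from (a) and Fatou's lemma. The upper bound follows from (c) and dominated convergence, since $q'k_{q',q'}$ decreases to $k_1$ as $q'\downarrow1$.

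\section{Conclusions and outlook}

For $0<q<1$ and every $z>0$, one derivative of the square roots determines the second-order term of $S_{q,z}$ at every normal state. For $q>1$ it determines the optimal lower bound, and it determines the limit below the critical order of Remark \ref{critical}. At the critical order the tangents alone do not determine the limit. We have not considered the third-order term. It would be interesting to know how much regularity is needed to extract a skewness tensor in the same generality.

\appendix
\section{Explicit computations}\label{app}

\subsection{Multiplicative perturbations of the norm}

\begin{proposition}\label{norm}
For small $\varepsilon$ the following hold, with constants depending only on the positive finite exponents $p,s,z,r$.
\begin{enumerate}
\item[(i)] If $x,y\in L^p_+$ and $(1-\varepsilon)y\le x\le(1+\varepsilon)y$, then $\|x^s-y^s\|=O(\varepsilon)\|y\|^s$.
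\item[(ii)] If $h\in L^1_+$, $R=R^*\in\M$ and $\|R\|\le\varepsilon$, then
\[
\Tr\bigl(h^{1/2z}(1+R)h^{1/2z}\bigr)^z=\Tr h+z\,h(R)+O(\varepsilon^2)\Tr h .
\]
\item[(iii)] If $Y\in L^r$, and $N_1,N_2\in\M$ have norm at most $\varepsilon$, then
\[
\|(1+N_1)Y(1+N_2)\|^r=(1+O(\varepsilon^2))\|Y\|^r+r\re\Tr\bigl(|Y^*|^rN_1+|Y|^rN_2\bigr).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(i) For $s\le1$, (L2) gives $0\le x^s-(1-\varepsilon)y^s\le2\varepsilon y^s$, and the claim follows from (L1) and (L2). For $s>1$, write $x^s=(x^{s/m})^m$ with an integer $m\ge s$ and telescope.

(ii) We may assume $\Tr h=1$. Put $G=1+R$ and $X_\pm=h^{1/2z}G^{\pm1}h^{1/2z}$. It suffices to show that $\|X_+\|_z=1+h(R)+O(\varepsilon^2)$.

If $z\le1$, H\"older's inequality gives $\|X_\pm\|_z\le\|h^{1/2}G^{\pm1}h^{1/2}\|_1=h(G^{\pm1})$. It also gives
\[
1=\|h^{1/2z}G^{1/2}G^{-1/2}h^{1/2z}\|_z^2\le\|X_+\|_z\|X_-\|_z .
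\]
Thus $h(G^{-1})^{-1}\le\|X_+\|_z\le h(G)$, and both bounds are $1+h(R)+O(\varepsilon^2)$.

If $z>1$, then $\|X_+\|_z\ge\Tr h^{1-1/z}X_+=1+h(R)$. The element $w=(X_+/\|X_+\|_z)^{z-1}$ has norm one, and $\|w-h^{1-1/z}\|=O(\varepsilon)$ by (i). Hence
\[
\|X_+\|_z=\Tr wh^{1/z}+\Tr wh^{1/2z}Rh^{1/2z}\le1+h(R)+O(\varepsilon^2).
\]

(iii) For $N_1=0$, apply (ii) with $z=r/2$, $h=|Y|^r$ and $1+R=(1+N_2)(1+N_2)^*$. Taking adjoints gives the case $N_2=0$. In general, apply these two cases in turn to $Y$ and to $Y'=Y(1+N_2)$. Since $(1-\varepsilon)^2YY^*\le Y'Y'^*\le(1+\varepsilon)^2YY^*$, part (i) allows us to replace $|Y'^*|^r$ by $|Y^*|^r$ in the linear term, with an error $O(\varepsilon^2)\|Y\|^r$.
\end{proof}

\subsection{Proof of Proposition \ref{inner}}

We work in $e\M e$ and put $a=2\alpha$, $b=2\beta$, $c=a+b=1/z$. Products containing negative powers are defined by \eqref{dyson}, moving the powers of $\omega$ through entire elements. In particular,
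\[
P_s(tA):=\omega^{-s/2}\omega_{tA}^s\omega^{-s/2}=E_{tA}(s)^{[-s/2]}=1+t\phi_s(\partial)A+O(t^2).
\]

We first compute the expectation of this element. We have
\[
\omega(AA^{[u]})=\langle\iota(A),\Delta^{u-1/2}\iota(A)\rangle=\int\cosh\bigl((u-\tfrac12)x\bigr)\,d\mu_{\iota(A)}(x).
\]
Hence \eqref{dyson} gives $\omega(P_s(tA))=1+ts\,\omega(A)+t^2\int I_s\,d\mu_{\iota(A)}+O(t^3)$, where
\[
I_s(x)=\int_0^s(s-u)\cosh\bigl((u-\tfrac12)x\bigr)\,du .
\]
Integration shows that
\[
I_s-sI_1=\frac{\cosh((s-\frac12)x)-\cosh(x/2)}{x^2}=-\frac12\phi_s\phi_{1-s}.
\]
Since $\omega(P_1(tA))=\Tr\omega_{tA}$, we conclude that
\begin{equation}\label{petz}
\omega(P_s(tA))=s\Tr\omega_{tA}+1-s-\frac{t^2}2\int\phi_s\phi_{1-s}\,d\mu_{\iota(A)}+O(t^3).
\end{equation}

Now let $Y=\omega_{tA}^\alpha\omega_{tB}^\beta$. By \eqref{dyson}, $Y^*Y=\omega^{c/2}T_t\,\omega^{c/2}$, where $T_t=1+tT'+t^2T''+O(t^3)$ is self-adjoint. Here $T'\in\A(\omega)$ is linear in $(A,B)$, and $T''$ is quadratic. Put
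\[
C=\phi_c(\partial)^{-1}T',\qquad\tau=\omega_{tC},\qquad F=E_{tC}(c/2)^{-1}=1+O(t).
\]
This choice makes $T_t-P_c(tC)=O(t^2)$. Moreover,
\[
Y^*Y=\tau^{c/2}(1+R)\tau^{c/2},\qquad R=F^*\bigl(T_t-P_c(tC)\bigr)F .
\]
As $\|\tau-\omega\|_1=O(t)$, Proposition \ref{norm}(ii) yields
\begin{equation}\label{Qexp}
Q_{q,z}(\omega_{tA}|\omega_{tB})=\Tr\tau+z\,\omega\bigl(T_t-P_c(tC)\bigr)+O(t^3).
\end{equation}

It follows that $S_{q,z}(\omega_{tA}|\omega_{tB})=t\,l(A,B)+t^2\mathcal Q(A,B)+O(t^3)$, with $l$ linear and $\mathcal Q$ a quadratic form. Since $S_{q,z}\ge0$, we have $l=0$ and $\mathcal Q\ge0$. Also $\mathcal Q(B,B)=0$, so the Cauchy--Schwarz inequality gives $\mathcal Q(A,B)=\mathcal Q(A-B,0)$. This is the counterpart of the equality, up to sign, of the left, right and mixed Hessians of a potential function in \cite{CDL}.

We may therefore take $B=0$. Then $T_t=P_a(tA)$ and $d\mu_{\iota(C)}=(\phi_a/\phi_c)^2d\mu_{\iota(A)}$. Insert \eqref{petz} twice in \eqref{Qexp}. The terms with $\Tr\tau$ cancel because $zc=1$. Using the identity $\phi_{1-a}\phi_c-\phi_{1-c}\phi_a=\phi_1\phi_b$, we obtain
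\[
Q_{q,z}(\omega_{tA}|\omega)=q\Tr\omega_{tA}+1-q-\frac{zt^2}2\int\frac{\phi_a\phi_b\phi_1}{\phi_c}\,d\mu_{\iota(A)}+O(t^3).
\]
The proposition follows, since $d\mu_{\eta_A}=\phi_{1/2}^2\,d\mu_{\iota(A)}$ and
\[
\frac{\phi_a\phi_b\phi_1}{\phi_c\,\phi_{1/2}^2}=\frac{2\coth(x/4)}{\coth\alpha x+\coth\beta x}.
\]

\subsection{Proof of Proposition \ref{outer}}

If $K=K'$, the claim follows from unitary invariance, additivity on direct sums and homogeneity. So let $0<q<1$, put $r=2z$, and reduce $\M$ by $\supp\Omega$. The value of $Q_{q,z}$ on the pair \eqref{models} is $\|D_1WD_2\|^r$, where
\[
D_1=\omega_{tA}^\alpha+t^{2\alpha}\kappa^\alpha,\qquad D_2=\omega_{tB}^\beta+t^{2\beta}\lambda^\beta,\qquad W=U_t^*V_t .
\]
By the choice of $\nu$ and (L2), $\kappa^{2\alpha}\le\nu^{2\alpha}$ and $\lambda^{2\beta}\le\nu^{2\beta}$. Hence $\kappa^\alpha=G\nu^\alpha$ and $\lambda^\beta=\nu^\beta G'$ for contractions $G,G'\in e^\perp\M e^\perp$.

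Let $\mathcal B$ be the Banach algebra of those $X$ for which $X^{[w]}$ is bounded and analytic on the strip $|\re w|<1/z$, with the supremum norm. Put $J=K'-K$. In $\mathcal B$ we have $W=1+t(J-J^*)+O(t^2)$, so that $W_{11}=e+O(t^2)$ is invertible in $e\mathcal Be$. From $W_{11}^*W_{11}+W_{21}^*W_{21}=e$ we get
\begin{equation}\label{unitarity}
2\re\omega(W_{11}-e)=-t^2\|J\omega^{1/2}\|_2^2+O(t^3).
\end{equation}

Define $L=W_{11}^{-1}W_{12}=O(t)$ and $Z=W_{22}-W_{21}L=e^\perp+O(t^2)$. Block elimination gives
\[
W=(e^\perp+We)(e+Z)(1+L).
\]
We move the two triangular factors past $D_1$ and $D_2$. By \eqref{dyson},
\[
D_1(e^\perp+We)=(1+N_1)D_1,\qquad(1+L)D_2=D_2(1+N_2),
\]
where
\begin{align*}
N_1&=\Bigl(E_{tA}(\alpha)\,(W_{11}-e)^{[\alpha]}+t^{2\alpha}G\,W_{21}^{[\alpha]}\Bigr)E_{tA}(\alpha)^{-1},\\
N_2&=t^{2\beta}\,(E_{tB}(\beta)^*)^{-1}L^{[-\beta]}G' .
\end{align*}
Their norms are $O(t^2+t^{1+2\alpha})$ and $O(t^{1+2\beta})$. Both are $o(t)$, because $\alpha,\beta>0$.

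Thus $D_1WD_2=(1+N_1)Y(1+N_2)$, where
\[
Y=\omega_{tA}^\alpha\omega_{tB}^\beta+t^{1/z}\kappa^\alpha Z\lambda^\beta
\]
is block diagonal. Since $Z\to e^\perp$ in norm,
\[
\|Y\|^r=Q_{q,z}(\omega_{tA}|\omega_{tB})+t^2Q_{q,z}(\kappa|\lambda)+o(t^2).
\]

Apply Proposition \ref{norm}(iii), whose error is now $o(t^2)$. Because $Y$ is block diagonal, only the diagonal blocks of $N_1$ and $N_2$ enter the linear term. The only non-zero one is
\[
eN_1e=(W_{11}-e)^{[\alpha]}+O(t^3)=O(t^2).
\]
We can write $Y_{11}=\omega^{1/r}(e+O(t))$, so Proposition \ref{norm}(i) gives $\bigl\||Y_{11}^*|^r-\omega\bigr\|_1=O(t)$. By \eqref{unitarity}, the linear term is therefore
\[
r\re\omega(W_{11}-e)+O(t^3)=-zt^2\|J\omega^{1/2}\|_2^2+O(t^3).
\]
Collecting the terms,
\[
\|D_1WD_2\|^r=Q_{q,z}(\omega_{tA}|\omega_{tB})+t^2Q_{q,z}(\kappa|\lambda)-zt^2\|J\omega^{1/2}\|_2^2+o(t^2).
\]
Substituting this in the definition of $S_{q,z}$ proves the proposition.

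\end{document}
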